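\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\setlist[enumerate,1]{label=(\arabic*)}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\B}{\mathcal B}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{How Many Optimal Ways Are There To Submit A Paper?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many submission orders are needed to serve optimally all researchers who face the same $n$ journals and differ only in their confidence? I study this question in the model of Luo (2024), where rejections are informative and referee reports can improve the paper. Without feedback, one order serves every prior. With positive, order-independent feedback and no submission costs, optimal orders first climb and then descend the journal ranking, and the worst-case number is exactly $2^{n-1}$. With costs it is at most $4^{n-1}$. Once the order of past rejections affects beliefs, the worst case is factorial. With costs and no option to quit, there are journals for which each of the $n!$ orders is uniquely optimal at some prior, and $(n-1)!$ orders remain attainable when quitting is allowed. Without costs the worst case is $(n!)^{1-o(1)}$, and the best first submission can alternate between the same two journals $(n!)^{1-o(1)}$ times as the prior rises.
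\end{abstract}

\noindent\textbf{Keywords}: Sequential Search. Referee Feedback. Indexability. Parametric Optimization.

\noindent\textbf{JEL Codes}: C44, C61, D83.

\section{Introduction}

Consider an adviser who writes a guide telling students where to send their papers. The students agree on what each journal is worth, how selective it is, and how much its referees help. They differ in one number, the probability they attach to their own paper being good. How many different submission orders must the guide contain?

\citet{luo} provides a model in which this question has a precise meaning. A rejection is bad news about the paper, but it comes with reports that may turn a bad paper into a good one. A confident researcher mostly cares about being accepted somewhere valuable, while a doubtful one also wants to collect reports before using up the best options. Luo shows that one order serves everybody when reports are useless. He also gives two journals, with useful reports, whose optimal order reverses at a threshold prior. One might expect longer lists to behave in a similar way, with a modest number of thresholds and a gradual move toward ambitious submissions as confidence grows.

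I show that the worst case is very different, and that it is governed by a property Luo introduced for another purpose. Feedback is \emph{order-independent} if the belief after a set of rejections does not depend on the order in which they arrived. Theorem~\ref{independent} shows that, with such feedback and no submission costs, a researcher moves up the journal ranking and then down it, turning at most once. There are $2^{n-1}$ orders of this shape, and one list of $n$ journals can require all of them. With costs, order-independence still caps the count at $4^{n-1}$.

Without order-independence there is no exponential cap. Theorem~\ref{all} constructs journals with submission costs for which \emph{every one} of the $n!$ orders is uniquely optimal on an interval of priors. This uses the rule, present in Luo's model, that the researcher keeps submitting until acceptance or the end of the list. If they may quit, $(n-1)!$ orders are still attainable, with costs arbitrarily small relative to payoffs. Theorem~\ref{free} shows that feedback alone suffices: without any costs, the worst case is $(n!)^{1-o(1)}$. Even the first line of the guide can be this complicated, since the best opening submission can alternate between two fixed journals $(n!)^{1-o(1)}$ times as confidence rises. Finally, Proposition~\ref{regular} shows that Luo's assortative conditions on journals, taken without his restriction on the prior, still permit exponentially many orders.

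Both factorial constructions turn the researcher's problem into that of hitting a target. I choose the journals so that expected payoff equals, exactly or to leading order, a constant minus the squared distance between two numbers. One number encodes the submission order and the other moves with the prior. Varying the prior then selects the encoded orders one at a time.

After a review of earlier work, Section~\ref{model} sets up the count, Section~\ref{results} gives the results, and Section~\ref{conclusion} discusses their limits. The Appendix contains two computational lemmas and the two exponential constructions.

\subsection{Related Literature}

The ordering of journal submissions was studied by \citet{oster} and \citet{hn}, and belongs to the index tradition of \citet{weitzman}. The closest paper is \citet{luo}, from which I take the model and the notions of order-independence and regularity. His Example 1 and Proposition 3 show that two orders can be needed. I know of no larger lower bound, and no nontrivial general upper bound, for this model. Indices also fail in other correlated search problems; see \citet{vu} for a recent example. In a model of simultaneous applications, \citet{as} find that bad news leads to less aggressive portfolios. Theorem~\ref{free} rules out a comparable statement about the first submission here. \citet{sato} characterize the search behavior that can be generated by varying the information structure, whereas I vary only a scalar prior.

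Finite-horizon control problems with a hidden state have piecewise linear value functions \citep{smallwood}, and counting such pieces is a classical subject in parametric optimization. \citet{gusfield} and \citet{carstensen} give upper and lower bounds for shortest paths, and \citet{gaertner} give exponential examples for linear programs. My definition of the count follows \citet{gr}. The bound $4^{n-1}$ is an application of Gusfield's halving argument, which \citet{hy} use in the same way to bound the count for the assignment problem by $2^{O(n)}$. Having $n!$ feasible solutions therefore does not by itself allow a factorial count. The single-peaked shape in Theorem~\ref{independent} is a relative of the V-shaped schedules of \citet{ec}.

Finally, rejections act on the researcher's odds by affine maps. The problem of ordering such maps is studied by \citet{kawase} and \citet{kubo}. The latter authors also prove hardness of a target version, in which the composition should come as close as possible to a given number. The proof of Theorem~\ref{all} shows that, for a suitable family of maps, this nonlinear objective arises exactly from ordinary payoffs and submission fees.

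\section{Model}\label{model}

A \emph{list} $\B$ consists of $n$ journals. Journal $i$ charges $c_i\ge0$ per submission and pays $u_i>0$ on acceptance, and the payoffs $u_i$ are distinct. It accepts a high-quality paper with probability $a_i\in(0,1]$. It rejects every low-quality paper, which then becomes high quality with probability $q_i\in[0,1)$. The researcher never observes quality and starts with a prior $\mu\in(0,1)$ that it is high. Each journal can be tried once, and search ends at the first acceptance or, with no further payoff, when the list runs out. A list is \emph{cost-free} if every $c_i$ is zero.

Only rejections prolong the search, so a strategy amounts to an \emph{order} $\tau$, where $\tau(t)$ is the journal tried in round $t$. I work with the prior odds $x=\mu/(1-\mu)$ and with unnormalized masses of high and low quality. Put $(h_0,l_0)=(x,1)$ and, for $i=\tau(t)$,
\begin{equation}\label{masses}
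h_t=(1-a_i)h_{t-1}+q_il_{t-1},\qquad l_t=(1-q_i)l_{t-1}.
\end{equation}
Then $(1-\mu)h_t$ and $(1-\mu)l_t$ are the probabilities of being rejected $t$ times and then holding a high- or low-quality paper, respectively. A rejection by journal $i$ changes the odds $x_t=h_t/l_t$ by the affine map
\[
f_i(x)=\frac{(1-a_i)x+q_i}{1-q_i}.
\]
The expected payoff of $\tau$ is $(1-\mu)W_\tau(x)$, where
\begin{equation}\label{payoff}
W_\tau(x)=\sum_{t=1}^n\Big[a_{\tau(t)}u_{\tau(t)}h_{t-1}-c_{\tau(t)}(h_{t-1}+l_{t-1})\Big].
\end{equation}
This is affine in $x$. Note also that the total mass accepted in the first $t$ rounds is $x+1-h_t-l_t$.

\begin{definition}
The \underline{order count} $N(\B)$ is the smallest size of a set of orders that contains an optimal order for every prior.
\end{definition}

\begin{lemma}[Counting Lemma]\label{count}
$N(\B)$ is the number of linear pieces of $W^{\B}=\max_\tau W_\tau$ on $(0,\infty)$. If the sets of optimal orders at $K$ priors are pairwise disjoint, then $N(\B)\ge K$. A sufficiently small change in the parameters can only shrink these $K$ sets.
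\end{lemma}
\begin{proof}
If $\tau$ is optimal at an interior point of a piece, then $W_\tau=W^{\B}$ on that piece, because $W_\tau$ is affine and never exceeds $W^{\B}$. So each piece needs its own order, and one order per piece is enough. The second claim is immediate. The third holds because suboptimality at finitely many priors amounts to finitely many strict inequalities between continuous functions.
\end{proof}

In particular, a construction may use tied payoffs, since ties can be broken afterward. In every construction below $n$ is fixed, and error terms are uniform over the finitely many orders and priors involved. The next lemma records the effect of a pairwise switch, which is also the main tool in \citet{luo}. It is proved in Appendix I.

\begin{lemma}[Switching Lemma]\label{switch}
Suppose $i$ and $j$ are tried consecutively, starting from masses $(h,l)$. The sequences $ij$ and $ji$ leave the same low mass, and the high mass left by $ij$ minus that left by $ji$ is $(a_iq_j-a_jq_i)l$. If the list is cost-free and the rest of the order earns $V$ from masses $(1,0)$, then the payoff with $ij$ minus the payoff with $ji$ is
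\begin{equation}\label{gain}
a_ia_j(u_i-u_j)h+\big[q_ia_j(u_j-V)-q_ja_i(u_i-V)\big]l.
\end{equation}
\end{lemma}

When $a_iq_j\ne a_jq_i$, the belief therefore remembers which of the two rejections came first. It can in fact remember the entire order.

\begin{example}\label{ex}
Take three journals with the following rates.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $a_i$ & $q_i$ & $f_i(x)$\\\hline
Journal 1 & $1/2$ & $3/4$ & $2x+3$\\\hline
Journal 2 & $2/3$ & $8/9$ & $3x+8$\\\hline
Journal 3 & $3/4$ & $15/16$ & $4x+15$\\\hline
\end{tabular}
\end{center}
Under the orders $123,132,213,231,312,321$, the odds after three rejections equal $24x$ plus $83,89,91,97,107,109$, respectively. Imagine a researcher whose only aim is to finish with odds as close as possible to $120$. Each of the six orders is then uniquely best at some prior, namely at $24x=37,31,29,23,13,11$. Theorem~\ref{all} will show that suitable payoffs and fees give an expected-payoff maximizer exactly this aim.
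\end{example}

\section{Counting Optimal Orders}\label{results}

\subsection{The Order-Independent Case}

By Lemma~\ref{switch}, beliefs depend only on the set of past rejections exactly when $a_iq_j=a_jq_i$ for all $i,j$, as \citet[Lemma 2]{luo} observed. I take this as the definition.

\begin{definition}
A list is \underline{order-independent} if $q_i=ra_i$ for all $i$ and some $r\ge0$. An order is \underline{single-peaked} if payoffs increase along it until the best journal is reached and decrease afterward.
\end{definition}

When $r=0$ there is no feedback, and $N(\B)=1$ by \citet[Theorem 1]{luo}. For positive $r$ the count can be exponential, but no larger.

\begin{theorem}[Exponential Growth]\label{independent}
Consider order-independent lists of $n$ journals with $r>0$.
\begin{enumerate}
\item If the list is cost-free, every optimal order is single-peaked. The maximum of $N(\B)$ over these cost-free lists is exactly $2^{n-1}$.
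\item With arbitrary submission costs, $N(\B)\le4^{n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), substituting $q_i=ra_i$ reduces \eqref{gain} to
\begin{equation}\label{simple}
a_ia_j(u_i-u_j)(h-rl).
\end{equation}
Write $D_t=h_t-rl_t$. An optimal order must satisfy $u_{\tau(t)}<u_{\tau(t+1)}$ when $D_{t-1}<0$, and $u_{\tau(t)}>u_{\tau(t+1)}$ when $D_{t-1}>0$. By \eqref{masses},
\[
D_t=(1-a_{\tau(t)})D_{t-1}+r^2a_{\tau(t)}l_{t-1},
\]
so $D_{t-1}\ge0$ implies $D_t>0$. The order thus consists of upward steps, then at most one unrestricted step, then downward steps. Hence it is single-peaked. A single-peaked order is determined by the set of journals that precede the best one, so $N(\B)\le2^{n-1}$. Appendix II gives a list that attains this bound.

For (2), let $N_n$ be the largest count over the lists in question, so that $N_1=1$. Let $n\ge2$ and fix a set $S$ of $\lfloor n/2\rfloor$ journals. By Lemma~\ref{switch}, every ordering of $S$ leaves the same low mass $l_S$ and the same odds $f_S(x)$, where $f_S$ is affine and positive. The best payoff among orders that begin with $S$ is therefore
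\[
W^S(x)+l_S\,W^{\B\setminus S}(f_S(x)).
\]
Each breakpoint of this convex function is a breakpoint of one of its two summands. It is thus the maximum of at most $N_{\lfloor n/2\rfloor}+N_{\lceil n/2\rceil}$ affine functions. Maximizing over $S$ gives
\[
N_n\le\binom n{\lfloor n/2\rfloor}\big(N_{\lfloor n/2\rfloor}+N_{\lceil n/2\rceil}\big).
\]
Now use induction. For even $n$, each of the two factors is at most $2^{n-1}$. For odd $n\ge3$, they are at most $\frac34\cdot2^{n-1}$ and $\frac54\cdot2^{n-1}$. In both cases $N_n\le4^{n-1}$.
\end{proof}

In the cost-free case, a researcher who submits while holding a belief below $r/(1+r)$ will respond to rejection by trying a better journal. Above that belief they move down the ranking for good.\footnote{Proposition 1 in the February 2024 version of \citet{luo} asserts that the top-down order is optimal at every prior for a class that includes two cost-free journals with $a_i=q_i=1/2$. By \eqref{simple}, the worse of these journals should be tried first when $\mu<1/2$. The term $u_ja_jq_i$ enters the proof of that proposition with the wrong sign. None of my proofs relies on the results of that paper.}

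\subsection{The Order-Dependent Case}

The halving argument works because the first half of an order affects the second only through the set of journals it uses. Example~\ref{ex} shows how badly this can fail. The next result shows that the trivial bound $N(\B)\le n!$ is then the best possible.

\begin{theorem}[Every Order Can Be Optimal]\label{all}
Let $n\ge2$.
\begin{enumerate}
\item For almost every $(a_1,\dots,a_n)\in(0,1)^n$, there are feedback rates, payoffs and positive submission costs such that each of the $n!$ orders is uniquely optimal on an open interval of priors.
\item For every $\delta>0$, there is a list of $n$ journals with $c_i\le\delta a_iu_i$ for all $i$ such that $(n-1)!$ orders are each uniquely optimal on an open interval of priors, even if the researcher may quit at any time with no further payoff.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), set
\[
\alpha_i=1-a_i,\qquad q_i=1-\alpha_i^2,\qquad d_i=\alpha_i^{-1}-\alpha_i,\qquad A=\prod_i\alpha_i.
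\]
Then $\alpha_if_i(x)=x+d_i$. Iterating, the final odds under $\tau$ satisfy
\[
Ax_n=x+s_\tau,\qquad\text{where}\quad s_\tau=\sum_{t=1}^n d_{\tau(t)}\prod_{t'<t}\alpha_{\tau(t')}.
\]
View $s_\tau$ as a Laurent polynomial in $\alpha_1,\dots,\alpha_n$. Its only monomial with a negative power of $\alpha_i$ is $\alpha_i^{-1}\prod_j\alpha_j$, where $j$ runs over the predecessors of $i$. The polynomial therefore determines $\tau$. It follows that, for almost every vector of acceptance rates, the $n!$ numbers $s_\tau$ are distinct. Fix such a vector.

Choose a target $X$ with $AX>\max_\tau s_\tau$, and define
\[
e_i=d_i+a_iX,\qquad c_i=e_i^2-2e_iX+\gamma q_i,\qquad u_i=\frac{c_i-2e_i}{a_i},
\]
where $\gamma$ is large enough that all $c_i$ and $u_i$ are positive. Since $\alpha_i(f_i(z)-X)=z-X+e_i$, for every $z$ we have
\begin{align*}
a_iu_iz-c_i(z+1)&=-2e_i(z-X)-e_i^2-\gamma q_i\\
&=(z-X)^2-\alpha_i^2\big(f_i(z)-X\big)^2-\gamma q_i.
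\end{align*}
Take $i=\tau(t)$ and $z=x_{t-1}$, and multiply by $l_{t-1}$. Because $l_t=\alpha_i^2l_{t-1}$, the $t$-th term of \eqref{payoff} equals
\[
l_{t-1}(x_{t-1}-X)^2-l_t(x_t-X)^2-\gamma(l_{t-1}-l_t).
\]
The sum telescopes, and $l_n=A^2$, so
\begin{equation}\label{square}
W_\tau(x)=(x-X)^2-\gamma(1-A^2)-(x+s_\tau-AX)^2.
\end{equation}
Only the last term depends on the order. At $x=AX-s_\tau>0$ it vanishes for $\tau$ and for no other order. Hence $\tau$ is uniquely optimal there. This remains true after any ties in payoffs are broken, and by continuity it holds on an interval around $x$.

For (2), I add a journal that the researcher always wants to keep for the end. The following lemma, proved in Appendix I, does this in a form that will be used again.

\begin{lemma}[Last-Resort Lemma]\label{last}
Take $n-1$ journals with positive feedback rates and arbitrary real payoffs. For a real number $y$, put $W^y_\tau=W_\tau+yh_{n-1}$. Form a new list by adding $M$ to every payoff and adjoining a journal $0$ with $(u_0,a_0,q_0,c_0)=(M+y,1,0,0)$. Fix finitely many priors. For all large $M$, the optimal orders of the new list at each of these priors are exactly the orders $(\tau,0)$ in which $\tau$ maximizes $W^y_\tau$. Every plan that quits early is strictly worse.
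\end{lemma}

Apply the lemma with $y=0$ to the construction above for $n-1$ journals, at the $(n-1)!$ priors that select its orders. The costs do not depend on $M$, so they satisfy the required bound once $M$ is large. Continuity again gives intervals of priors.
\end{proof}

The relation $1-q_i=(1-a_i)^2$ drives the argument. A rejection stretches squared distances between odds by the factor $(1-a_i)^{-2}$, and it shrinks the low mass by the reciprocal factor. The change in $l_t(x_t-X)^2$ is therefore linear in the two masses, and so can be matched by a payoff and a fee.

In part (1) the fees exceed the expected rewards, so it matters that the researcher cannot quit. Part (2) removes this feature at the price of one journal. Pessimism plays no role in either part: taking $X$ large puts all the selecting priors as close to one as desired.

\subsection{The Cost-Free Case}

The exact identity \eqref{square} needs fees. Without them, I recover a square to second order. A few large journals divide the search into stages, many small journals can be placed at any stage, and the digits of the prior determine where each small journal goes.

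\begin{theorem}[Factorial Growth Without Costs]\label{free}
Let $k,m\ge1$ and $n=k+m+1$. There is a cost-free list of $n$ journals such that:
\begin{enumerate}
\item $N(\B)\ge(k+1)^m$;
\item along some increasing sequence of $2k^{m-1}$ priors, the optimal first submission is unique and alternates between the same two journals.
\end{enumerate}
For $k=\lfloor n/\log n\rfloor$, both numbers are $(n!)^{1-o(1)}$. In particular, the maximum of $N(\B)$ over cost-free lists is $(n!)^{1-o(1)}$.
\end{theorem}
\begin{proof}
I specify $k+m$ journals with real payoffs, study $W^y_\tau$ for $y=10^k$, and then apply Lemma~\ref{last}. For $b=1,\dots,k$, \emph{large} journal $b$ has
\[
(u,a,q)=\Big(-\frac{10^b}8,\ \frac45,\ \frac35\Big).
\]
For $j=1,\dots,m$, \emph{small} journal $j$ has
\[
u_j=0,\qquad a_j=\epsilon\lambda_j,\qquad q_j=a_j-\frac{a_j^2}6,\qquad\text{where }\lambda_j=2^{(k+1)(j-1)}
\]
and $\epsilon>0$ is small. The \emph{placement} of an order is the function $p:\{1,\dots,m\}\to\{0,\dots,k\}$ giving the number of large journals that precede each small one. Put
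\[
g_j=\lambda_j2^{p(j)},\qquad S(p)=\sum_{j=1}^m g_j.
\]
The digits of $S(p)$ in base $2^{k+1}$ are the numbers $2^{p(j)}$, so the $(k+1)^m$ integers $S(p)$ are distinct. I consider the odds $x=3+\epsilon\xi$, where $\xi$ ranges over the finitely many numbers $-S(p)$.

\emph{Step 1: the large journals are tried in the order $1,\dots,k$.} At $\epsilon=0$ the small journals do nothing, and a large journal sends masses $(3l,l)$ to $\frac25(3l,l)$. The $t$-th large journal tried therefore accepts mass $\frac{12}5(\frac25)^{t-1}$, and the final high mass does not depend on the order. The accepted masses strictly decrease in $t$. Hence $W^y_\tau$ is maximized exactly when the large journals appear in decreasing order of payoff, which is $1,\dots,k$. By continuity, all maximizers have this property for small $\epsilon$. From now on I consider only such orders.

\emph{Step 2: only the small journals affect the comparison.} Let $b_t$ be the number of large journals tried in the first $t$ rounds. Let $G_t$ be the sum of the first $t$ terms of \eqref{payoff}, plus $10^{b_t}(h_t-2l_t)$. Then
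\[
G_0=x-2,\qquad G_{n-1}=W^y_\tau-2\cdot10^k\,l_{n-1}.
\]
Since $l_{n-1}$ does not depend on the order, maximizing $W^y_\tau$ is the same as maximizing $G_{n-1}-G_0$. Starting from masses $(h,l)$, large journal $b$ earns $-10^{b-1}h$ and replaces $h-2l$ by $(h-l)/5$. It leaves $G$ unchanged, because
\[
-10^{b-1}h+10^b\,\frac{h-l}5=10^{b-1}(h-2l).
\]
Small journal $j$ earns nothing and changes $G$ by
\begin{equation}\label{increment}
10^{p(j)}(3q_jl-a_jh)=-10^{p(j)}\Big[a_j(h-3l)+\tfrac12a_j^2\,l\Big].
\end{equation}

\emph{Step 3: the increments add up to a square.} Let $Z_t=5^{b_t}(h_t-3l_t)$, so that $Z_0=\epsilon\xi$. A large journal divides $h-3l$ by five and so leaves $Z$ unchanged. Small journal $j$ changes $h-3l$ by
\[
-a_j(h-3l)+(4q_j-3a_j)l.
\]
By induction $h-3l=O(\epsilon)$ in every round, and on arrival at $j$ we have $l=(2/5)^{p(j)}+O(\epsilon)$. Small journal $j$ therefore adds $\epsilon g_j+O(\epsilon^2)$ to $Z$. Write $i\prec j$ if small journal $i$ precedes $j$. On arrival at $j$,
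\[
h-3l=5^{-p(j)}\epsilon\Big(\xi+\sum_{i\prec j}g_i\Big)+O(\epsilon^2).
\]
Substituting into \eqref{increment}, the change in $G$ at $j$ is
\[
-\epsilon^2g_j\Big(\xi+\sum_{i\prec j}g_i+\frac{g_j}2\Big)+O(\epsilon^3).
\]
Summing over $j$ gives
\[
G_{n-1}-G_0=\frac{\epsilon^2}2\Big[\xi^2-\big(\xi+S(p)\big)^2\Big]+O(\epsilon^3).
\]
So, for small $\epsilon$ and every placement $p$, all maximizers of $W^y_\tau$ at $x=3-\epsilon S(p)$ have placement $p$.

\emph{Step 4: counting.} Fix such an $\epsilon$ and apply Lemma~\ref{last} at these priors, with $M$ large enough that all payoffs are positive. Break ties in payoffs using Lemma~\ref{count}. The resulting list is cost-free, and its sets of optimal orders at the $(k+1)^m$ priors are pairwise disjoint. This proves (1).

For (2), use the $2k^{m-1}$ placements with $p(1)\in\{0,1\}$ and $p(j)\ge1$ for all $j\ge2$. The first submission is to small journal $1$ if $p(1)=0$, and to large journal $1$ if $p(1)=1$. Since $2^{p(1)}$ is the last digit of $S(p)$, these two cases alternate when the placements are sorted by $S(p)$, and hence when they are sorted by their priors.

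Finally, if $k=\lfloor n/\log n\rfloor$, then $m\log(k+1)$, $(m-1)\log k$ and $\log n!$ are all $(1+o(1))\,n\log n$.
\end{proof}

Luo's example rules out an index that ignores the prior. The natural response is to let the index depend on the belief. Theorem~\ref{free} shows how complicated such an index must be.

\begin{corollary}
For the list in Theorem~\ref{free}, give each journal a score that is a function of the prior and may depend on the whole list. Suppose that, at every prior, each journal with the highest score is an optimal first submission. Then the difference between some two scores changes sign at least $2k^{m-1}-1$ times. If the scores are polynomials, one of them has at least this degree.
\end{corollary}
\begin{proof}
At each prior in Theorem~\ref{free}(2), the unique optimal first submission must have the strictly highest score.
\end{proof}

Do assortative journals restore simplicity? Following \citet{luo}, call a cost-free list \emph{exponentially regular} if $u_i\ge2u_{i+1}$, $a_i<a_{i+1}$ and $q_i>q_{i+1}$ for all $i<n$. His Theorem 2 states that the top-down order is optimal for such a list when all reachable beliefs are high enough. Without that restriction on beliefs, the count can still be exponential. The proof is in Appendix II.

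\begin{proposition}[Assortative Journals]\label{regular}
For every even $n$, some cost-free, exponentially regular list of $n$ journals has $N(\B)\ge2^{n/2}$.
\end{proposition}

\section{Conclusion}\label{conclusion}

The number of orders needed to serve every prior is one without feedback. In the worst case it is exponential when feedback is order-independent, and factorial when beliefs remember the order of past rejections. In the last case, even without submission costs, greater confidence need not lead to a more ambitious first submission, and no index that is a low-degree polynomial in the belief can be optimal for all lists.

These are worst-case statements about exact optimality. By Lemma~\ref{count} the lower bounds survive small changes in the parameters, but the permitted changes may be tiny, and so may the payoff differences between competing orders. Indeed, for a cost-free list with payoffs in $(0,1]$, each order's expected payoff is $1$-Lipschitz in $\mu$. A guide giving one optimal order for each of $K$ equal intervals of priors, chosen at the midpoint, therefore loses at most $1/K$.

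I have not determined whether exponentially regular lists can require more than exponentially many orders, or whether a cost-free list can require all $n!$ of them. With order-independent feedback and submission costs, the exponential growth rate lies between $2$ and $4$, and its value is also open.

\appendix
\section*{Appendix}

\subsection*{I: Computational Lemmas.}

\subsubsection*{PROOF OF LEMMA \ref{switch}.}
\begin{proof}
After $ij$, the low mass is $(1-q_i)(1-q_j)l$ and the high mass is
\[
(1-a_i)(1-a_j)h+(q_i+q_j-q_iq_j)l-a_jq_il.
\]
Only the last term is asymmetric in $i$ and $j$, which gives the first claim. Without costs, the two rounds earn
\[
(a_iu_i+a_ju_j)h-a_ia_ju_jh+q_ia_ju_jl.
\]
Subtract the same expression for $ji$, and add $V$ times the difference in high mass. The result is \eqref{gain}.
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{last}.}
\begin{proof}
A plan, with or without quitting, is a sequence of distinct journals. If it ends with masses $(h,l)$, its payoff in the units of \eqref{payoff} is $M(x+1-h-l)$ plus a term that does not depend on $M$. There are finitely many plans and priors, so for large $M$ every optimal plan minimizes $h+l$.

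Let $B=\prod_{i\ne0}(1-q_i)>0$. We have $l\ge B$, with equality exactly when the plan uses all the original journals. If such a plan ends at a journal $i\ne0$, then $h\ge q_iB>0$. If it ends at journal $0$, then $h=0$. The minimizers of $h+l$ are therefore exactly the orders $(\tau,0)$. The payoff of such an order is $M(x+1-B)+W^y_\tau(x)$, and the claim follows.
\end{proof}

\subsection*{II: The Exponential Constructions.}

\subsubsection*{PROOF THAT THE BOUND IN THEOREM \ref{independent}(1) IS ATTAINED.}
\begin{proof}
Let $n\ge2$ and $r=1$. For the moment give journal $1$ the boundary values $a_1=q_1=1$, at which \eqref{masses}, \eqref{payoff} and Lemma~\ref{switch} remain valid. For $j=2,\dots,n$, set
\[
\lambda_j=2^{j-2},\qquad a_j=q_j=\epsilon\lambda_j,\qquad u_j=u_1-R^j,
\]
where $R>1$ and $u_1>R^n$. A single-peaked order tries a set $S\subseteq\{2,\dots,n\}$ in decreasing order of index, then journal $1$, then the remaining journals in increasing order of index. By order-independence, the total accepted mass is the same for all orders. So, up to a term independent of the order, the payoff is
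\[
-\epsilon\sum_{j\ge2}R^j\lambda_j\,h^{(j)},
\]
where $h^{(j)}$ is the high mass on arrival at $j$.

Take $x=1-\epsilon\xi$. Before journal $1$, each journal $j$ changes the high mass by $a_j(l-h)=O(\epsilon^2)$. Hence $h^{(j)}=1-\epsilon\xi+O(\epsilon^2)$ for $j\in S$. Journal $1$ sends $(h,l)$ to $(l,0)$, where $l=1-\epsilon\sum_{i\in S}\lambda_i+O(\epsilon^2)$. Each later journal $i$ multiplies the high mass by $1-\epsilon\lambda_i$. For $j\notin S$ this gives $h^{(j)}=1-\epsilon T_j(S)+O(\epsilon^2)$, where
\[
T_j(S)=\sum_{2\le i<j}\lambda_i+\sum_{i\in S,\ i>j}\lambda_i=\lambda_j-1+\sum_{i\in S,\ i>j}\lambda_i.
\]
Up to a term independent of $S$, the payoff is therefore $\epsilon^2F(S)+O(\epsilon^3)$, with
\[
F(S)=\sum_{j\ge2,\ j\notin S}R^j\lambda_j\big(T_j(S)-\xi\big).
\]

Fix a set $S^*$ and choose $\xi=\sum_{i\in S^*}\lambda_i-\frac12$. Given $S\ne S^*$, let $j$ be the largest index on which the two sets differ. The terms of $F(S)$ and $F(S^*)$ with index above $j$ agree, and
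\[
T_j(S)-\xi=T_j(S^*)-\xi=\lambda_j-\frac12-\sum_{i\in S^*,\ i\le j}\lambda_i.
\]
This is at most $-\frac12$ if $j\in S^*$, and at least $\frac12$ otherwise. In either case index $j$ contributes at least $R^j/2$ to $F(S^*)-F(S)$, while the smaller indices contribute $O(R^{j-1})$. For large $R$, each $S^*$ is thus the unique maximizer of $F$ at its own value of $\xi$.

Fix such an $R$ and take $\epsilon$ small. Each single-peaked order then strictly beats all the other single-peaked orders at some prior. These finitely many inequalities survive when $a_1=q_1$ is lowered slightly below one. The resulting list is admissible and order-independent, so all its optimal orders are single-peaked. Each of the $2^{n-1}$ single-peaked orders is therefore uniquely optimal at some prior.
\end{proof}

\subsubsection*{PROOF OF PROPOSITION \ref{regular}.}
\begin{proof}
Write $n=2m$, and call journals $2p-1$ and $2p$ \emph{pair $p$}. I will choose $\eta\in(0,\frac1{12})$ small and then $\epsilon$ small. Give every journal acceptance rate $\epsilon$, and set
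\[
q_{2p-1}=3\eta^p,\qquad q_{2p}=\eta^p,\qquad u_{2p}=p\eta^p.
\]
A \emph{paired order} tries pair $1$, then pair $2$, and so on. It is described by $s\in\{0,1\}^m$, where $s_p=1$ if $2p-1$ precedes $2p$. The low mass on arrival at pair $p$ is $L_p=\prod_{i\le2p-2}(1-q_i)$, whatever $s$ is. For $s=0$ and $x=1$, let $H_p$ be the high mass on arrival at pair $p$, and let $V_p$ be what the later pairs earn from masses $(1,0)$.

Suppose the later pairs have $s$-coordinates zero and the high mass on arrival at pair $p$ is $h$. By \eqref{gain}, raising $s_p$ from $0$ to $1$ gains
\begin{equation}\label{pair}
\epsilon^2(u_{2p-1}-u_{2p})h+\epsilon\eta^pL_p\big(3u_{2p}-u_{2p-1}-2V_p\big).
\end{equation}
Choose $u_{2p-1}$ so that \eqref{pair} vanishes at $h=H_p+\epsilon\eta^p$. This is a linear equation in $u_{2p-1}$, with a nonzero coefficient when $\epsilon$ is small. The mass $H_p$ does not depend on payoffs, and $V_p$ depends only on the payoffs of later pairs. We can therefore solve for $p=m,\dots,1$ in turn. Inductively $V_p=O(\epsilon)$, and so $u_{2p-1}=3p\eta^p+O(\epsilon)$. Since $\eta<\frac1{12}$, for small $\epsilon$ we have $u_i>2u_{i+1}$ and $q_i>q_{i+1}$ for all $i<n$.

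Take $x=1+\epsilon\xi$, with $\xi$ in a fixed finite set. As $\epsilon\to0$, the ratio $W_\tau/\epsilon$ converges to $\sum_tu_{\tau(t)}(2-l_{t-1})$, evaluated at the limiting payoffs. In this limit, placing $i$ immediately before $j$, rather than immediately after, gains $l(q_iu_j-q_ju_i)$. Every maximizer therefore sorts the journals by increasing $u_i/q_i$. This ratio equals $p$ on pair $p$, so for small $\epsilon$ every optimal order is a paired order.

By Lemma~\ref{switch}, raising $s_p$ lowers the outgoing high mass by $\epsilon\phi_p$, where $\phi_p=2\eta^pL_p$. A difference in high mass is multiplied by $1-\epsilon$ in each later round. The high mass on arrival at pair $p$ is thus
\[
H_p+\epsilon\Big(\xi-\sum_{j<p}s_j\phi_j\Big)+O(\epsilon^2).
\]
Move from $0$ to $s$ by raising coordinates in increasing order of $p$, and apply \eqref{pair} each time. The total gain is $2\epsilon^3F(s)+O(\epsilon^4)$, where
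\[
F(s)=\sum_{p=1}^m s_p\,p\eta^p\Big(\xi-\eta^p-\sum_{j<p}s_j\phi_j\Big).
\]

Fix $s^*$ and choose $\xi=\sum_js^*_j\phi_j$. Given $s\ne s^*$, let $p$ be the first coordinate on which they differ. The earlier terms of $F(s)$ and $F(s^*)$ agree. As $\eta\to0$ we have $\phi_j=2\eta^j(1+O(\eta))$, so the bracket in term $p$ equals $(2s_p^*-1)\eta^p+O(\eta^{p+1})$ for both vectors. All later brackets are $O(\eta^p)$ for both vectors. Hence
\[
F(s^*)-F(s)=p\eta^{2p}+O(\eta^{2p+1}),
\]
which is positive for small $\eta$. Fix such an $\eta$ and take $\epsilon$ small. Each of the $2^m$ paired orders is then uniquely optimal at some prior. By Lemma~\ref{count}, this remains true after the acceptance rates are perturbed to be strictly increasing, which makes the list exponentially regular.
\end{proof}

\end{document}
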